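\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The number of filter oracle calls needed to test idealness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A \emph{filter oracle} gives access to a clutter by reporting whether a queried set contains a member. Abdi, Cornu\'ejols, Guenin and Tun\c{c}el showed that deciding idealness over $n$ elements takes $\Omega(2^{n/2})$ calls to this oracle. We raise the bound to $\Omega(1.49^n)$, even for randomized algorithms. We also prove that the optimal number of calls equals, up to a factor $O(n)$, the largest size of an ideal clutter over $n$ elements. For detecting a $\Delta_3$ minor, or any other fixed non-ideal minor, we prove a lower bound of $2^{n-o(n)}$, whose exponent is best possible. Our main construction uses the projective plane of order three.
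\end{abstract}

\paragraph{Background}
A \emph{clutter} $\cC$ over a finite \emph{ground set} $V$ is a family of pairwise incomparable subsets of $V$, its \emph{members}~\cite{EF70}. It is \emph{ideal}~\cite{CN94} when the polyhedron $Q(\cC):=\{x\in\mathbb{R}^V_+: x(C)\geq 1~\forall C\in\cC\}$ has no fractional vertex, where $x(C):=\sum_{v\in C}x_v$. The \emph{filter} $F(\cC)$ consists of the subsets of $V$ that contain a member. Every family that is closed under taking supersets is the filter of exactly one clutter. An algorithm in the \emph{filter oracle model} is given $V$, and with one call it learns whether a set of its choice lies in $F(\cC)$.

Recognizing ideal clutters is co-NP-complete when the members are listed~\cite{DFZ08}. With a filter oracle, non-idealness still has a short certificate, as Seymour~\cite{Seymour90} deduced from work of Lehman~\cite{Lehman90}. Nevertheless, Abdi, Cornu\'ejols, Guenin and Tun\c{c}el~\cite{ACGT22} proved that a deterministic algorithm needs $\Omega(2^{n/2})$ calls to test a clutter over $n$ elements for idealness. (For $2m$ elements, their preprint states the bound $2^m$ and the journal version $2^{m-1}$.) They obtained the same bound for detecting a minor isomorphic to the non-ideal clutter $\Delta_3:=\{\{1,2\},\{2,3\},\{1,3\}\}$. We know of no later improvement of either bound. This note raises the base $\sqrt2$ to $1.49$ in the first, and to the optimal $2-o(1)$ in the second. Throughout, an algorithm may be randomized, provided it is correct with probability at least $2/3$ on every input. Only oracle calls are counted.

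The argument of~\cite{ACGT22} hides a $\Delta_3$ minor inside a \emph{cuboid}, a type of clutter with at most $2^{n/2}$ members. We shall see that such a minor can be hidden behind any member of any clutter, so that the task becomes one of building large ideal clutters. One source is the minimal vertex sets separating two terminals of a graph. In an undirected graph there can be $\Omega(3^{n/3})$ of them by an example of Seymour (see~\cite{Bradac24}). Gaspers and Mackenzie~\cite{GM18} improved this to $\Omega(1.4457^n)$, while Fomin and Villanger~\cite{FV12} proved an upper bound of $O(1.6181^n)$. We obtain $\Omega(1.49^n)$ by working with directed graphs.

We need a few standard tools. A \emph{cover} of $\cC$ is a set meeting every member, and the minimal covers form the \emph{blocker} $b(\cC)$. Lehman~\cite{Lehman79} proved that $\cC$ is ideal iff $b(\cC)$ is. It follows that $\cC$ is ideal iff
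\begin{itemize}
\item[$(\star)$] for every $x\in[0,1]^V$ with $x(B)\geq1$ for all covers $B$, there is a random set $X\in F(\cC)$ with $\Pr[v\in X]=x_v$ for all $v\in V$.
\end{itemize}
Indeed, the vertices of $Q(b(\cC))$ lie in $[0,1]^V$, and its $0,1$ points are the incidence vectors of the sets in $F(\cC)$. Moreover, it makes no difference to ask only for $\Pr[v\in X]\leq x_v$ in $(\star)$, since elements can be added to $X$ at random.

For disjoint $I,J\subseteq V$, the \emph{minor} $\cC\setminus I/J$ is the clutter over $V-(I\cup J)$ whose filter is $\{X: X\cup J\in F(\cC)\}$. Minors of ideal clutters are ideal~\cite{Seymour77}. The \emph{product} of clutters $\cC,\cD$ over disjoint ground sets is $\{C\cup D:C\in\cC,D\in\cD\}$. A minor of a product is a product of minors, and by sampling independently in $(\star)$, a product of ideal clutters is ideal. We \emph{pad} a clutter by adding elements that lie in no member; this amounts to taking a product with the ideal clutter $\{\emptyset\}$.

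\paragraph{The results}
Two lemmas lead to the main theorem. The first hides a minor behind each member. Its last step is the block sensitivity argument of Nisan~\cite{Nisan91}.

\begin{lemma}\label{hide}
Let $\cC,\cH$ be clutters over disjoint ground sets $V,W$, and let $\cC^0$ be $\cC$ padded with $W$. Suppose that an algorithm accepts $\cC^0$ and rejects every clutter over $V\cup W$ that has an $\cH$ minor, each with probability at least $2/3$. Then on input $\cC^0$ it makes at least $|\cC|/3$ calls in expectation.
\end{lemma}
\begin{proof}
For $C\in\cC$, let
\[
F_C:=F(\cC^0)-\{C\cup Y: Y\subseteq W,\ Y\notin F(\cH)\}.
\]
Suppose that $X\in F(\cC^0)$ is contained in a removed set $C\cup Y$. Then $X\cap V=C$ because $C$ is minimal in $F(\cC)$, and $X\cap W\notin F(\cH)$ because $X\cap W\subseteq Y$. So $X$ was removed as well. Hence $F_C$ is closed under taking supersets, and is the filter of a clutter $\cC^C$. By construction, $\cC^C\setminus(V-C)/C=\cH$.

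Run the algorithm on $\cC^0$ and on $\cC^C$ with the same random choices. The two runs coincide until a set $X$ with $X\cap V=C$ is queried. As the acceptance probabilities differ by at least $1/3$, the run on $\cC^0$ makes such a query with probability at least $1/3$. No query serves two different members $C$, so summing over $\cC$ proves the lemma.
\end{proof}

The second lemma supplies a large ideal clutter. The projective plane of order three has $13$ points and $13$ lines, with four points on each line and four lines through each point. Call a set $A$ of points \emph{good} if it is of one of the following seven types.
\begin{center}
\begin{tabular}{lccc}
type & size & number of sets & lines meeting the set\\ \hline
one point & 1 & 13 & 4\\
two points & 2 & 78 & 7\\
three non-collinear points & 3 & 234 & 9\\
three collinear points & 3 & 52 & 10\\
four points, no three collinear & 4 & 234 & 10\\
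complement of the union of two lines & 6 & 78 & 11\\
complement of a line & 9 & 13 & 12
\end{tabular}
\end{center}
To check the table, note that $13\cdot4=52$ of the $286$ triples are collinear, and that the fifth type has $13\cdot12\cdot9\cdot4/4!=234$ sets. A set of $a$ points, no three collinear, meets $4a-\binom a2$ lines, and a collinear triple meets $1+3\cdot3$ lines. A set of the last two types meets every line other than those removed. Good sets have the following property:
\begin{itemize}
\item[$(\diamond)$] every point outside a good set $A$ lies on a line disjoint from $A$.
\end{itemize}
For the last two types this is immediate. If $|A|\leq3$, then $A$ meets at most three of the four lines through an outside point. For the fifth type, each of the six lines joining two points of $A$ has two further points. Exactly three points arise twice in this way, one for each splitting of $A$ into two pairs. So all $12-3=9$ outside points lie on a line containing two points of $A$, and again $A$ meets at most three lines through each of them.

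\begin{lemma}\label{plane}
For every $\ell\geq1$, there is an ideal clutter over $13\ell$ elements with at least $179^{\ell-1}$ members.
\end{lemma}
\begin{proof}
Let $V$ be the union of disjoint sets $V_1,\ldots,V_\ell$ of size $13$. For each $i<\ell$, label $V_{i+1}$ by the lines of the plane in a fixed way, and label $V_i$ by the points using a uniformly random bijection, independently for different $i$. Add an arc from $u\in V_i$ to $v\in V_{i+1}$ if the point labelling $u$ is on the line labelling $v$. A \emph{route} is a dipath from $V_1$ to $V_\ell$. Let $\cC$ be the clutter of minimal subsets of $V$ that meet every route.

The usual shortest path argument shows that $\cC$ is ideal. Take $x$ as in $(\star)$, and let $d(v)$ be the least $x$-weight of the vertex set of a dipath from $V_1$ to $v$. Routes are covers, so $d\geq1$ on $V_\ell$. Pick $\theta\in(0,1]$ uniformly, and let $X:=\{v: d(v)-x_v<\theta\leq d(v)\}$. Then $\Pr[v\in X]\leq x_v$. On any route, the first vertex $v$ with $d(v)\geq\theta$ belongs to $X$, so $X\in F(\cC)$.

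Next we exhibit members of $\cC$. Let $R_1:=V_1$, and given $A_j\subseteq V_j$, write $R_{j+1}$ for its set of out-neighbours. For $0\leq i<\ell$, call $(A_1,\ldots,A_i)$ \emph{admissible} if, for each $j\leq i$, we have $A_j\subseteq R_j$ and the points labelling $A_j$ form a good set. Given an admissible sequence of length $\ell-1$, put
\[
A_\ell:=\emptyset\qquad\text{and}\qquad S:=\bigcup_{j=1}^{\ell}(R_j-A_j).
\]
A route avoiding $S$ would visit $A_1,A_2,\ldots,A_\ell$ in turn, which is impossible. Thus $S\in F(\cC)$. To see that $S$ is minimal, take $v\in R_i-A_i$. For $j>1$, every vertex of $R_j$ has an in-neighbour in $A_{j-1}\subseteq R_{j-1}$, so $v$ can be reached from $V_1$ through $A_1,\ldots,A_{i-1}$. For $j<\ell$, by $(\diamond)$, every vertex of $V_j-A_j$ has an out-neighbour in $V_{j+1}-R_{j+1}$, and this out-neighbour lies in neither $A_{j+1}$ nor $S$. So the dipath can be continued from $v$ to $V_\ell$, giving a route that meets $S$ only in $v$. Hence $S\in\cC$. The sequence is recovered from $S$ by the recursion $A_j=R_j-S$, so $|\cC|$ is at least the number of admissible sequences of length $\ell-1$.

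It remains to count these sequences. Give $(A_1,\ldots,A_i)$ the weight $w(|R_{i+1}|)$, where $w(13):=1705$ and the other values of $w$ appear in the table below. Let $Z_i$ be the total weight of the admissible sequences of length $i$, so that $Z_0=1705$. Let $1\leq i<\ell$. Fix the point labels of $V_1,\ldots,V_{i-1}$, and an admissible sequence of length $i-1$ with $|R_i|=r$. The point labels of $V_i$ are still uniformly random, so a given good set of size $a$ labels a subset of $R_i$ with probability $\binom ra/\binom{13}a$. Summing over the seven types, the admissible extensions of our sequence by one term have expected total weight
\[
\varphi(r):=20\binom r1+179\binom r2+545\binom r3+252\binom r4+53\binom r6+31\binom r9 .
\]
For instance, $545=(234\,w(9)+52\,w(10))/\binom{13}{3}$. We have
\[
\begin{array}{r|rrrrrr}
r&4&7&9&10&11&12\\ \hline
w(r)&20&179&495&770&1166&1705\\
179\,w(r)&3580&32041&88605&137830&208714&305195\\
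\varphi(r)&3586&32165&88639&138015&209341&312486
\end{array}
\]
and $\varphi(13)\geq\varphi(12)$. Thus $\varphi(r)\geq179\,w(r)$ for every possible $r$, and so $\E Z_i\geq179\,\E Z_{i-1}$. Some choice of labels therefore has $Z_{\ell-1}\geq1705\cdot179^{\ell-1}$. Since no weight exceeds $1705$, this choice gives $|\cC|\geq179^{\ell-1}$.
\end{proof}

\begin{theorem}\label{main}
Let $n\geq16$. Every algorithm that tests clutters over $n$ elements for idealness makes, on some input, at least
\[
\tfrac13\cdot179^{\lfloor (n-16)/13\rfloor}=\Omega(1.49^n)
\]
calls to the filter oracle in expectation.
\end{theorem}
\begin{proof}
Take the clutter of Lemma~\ref{plane} with $\ell=\lfloor(n-3)/13\rfloor$, pad it to $n-3$ elements, and apply Lemma~\ref{hide} with $\cH=\Delta_3$. The hypothesis holds because $\cC^0$ is ideal, while no clutter with a $\Delta_3$ minor is. Finally, $1.49^{13}<178.5<179$.
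\end{proof}

Over $2m$ elements, the bound $\Omega(2^m)$ of~\cite{ACGT22} thus becomes $\Omega(2.22^m)$. Any further increase in the base must come with larger ideal clutters, as we show next. Let $M(n)$ be the largest number of members of an ideal clutter over $n$ elements. The upper bound below uses a well-known procedure for learning a monotone Boolean function~\cite{Gainanov84,BI95}, stopped early.

\begin{theorem}\label{tight}
Let $n\geq3$. Every algorithm that tests clutters over $n$ elements for idealness makes, on some input, at least $M(n)/24$ calls to the filter oracle in expectation. Some deterministic algorithm for this problem never makes more than $(n+2)M(n)+1$ calls.
\end{theorem}
\begin{proof}
For an element $v$ of a clutter $\cC$, each member avoiding $v$ is a member of $\cC\setminus v$, and each member $C$ containing $v$ gives the member $C-\{v\}$ of $\cC/v$. So $M(n)\leq2M(n-1)$. Lemma~\ref{hide} with $\cH=\Delta_3$ now gives the lower bound $M(n-3)/3\geq M(n)/24$.

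For the upper bound, let $\cC$ be the input, and maintain a family $\cD\subseteq\cC$, initially empty. In each round, select and query a set $X$ that is maximal subject to containing no member of $\cD$, and that has not been selected before. If $X\in F(\cC)$, the round is \emph{positive}: with at most $n$ more calls, shrink $X$ to a member of $\cC$, necessarily a new one, and add it to $\cD$. Otherwise the round is \emph{negative}: $X$ is then a maximal set outside $F(\cC)$, so $V-X$ is a new member of $b(\cC)$.

If $\cC$ is ideal, then $|\cC|,|b(\cC)|\leq M(n)$ by Lehman's theorem. We may therefore answer ``non-ideal'' as soon as the number of rounds of either kind exceeds $M(n)$. If instead we run out of sets to select, then every maximal set outside $F(\cD)$ lies outside $F(\cC)$. In that case $\cC=\cD$, and idealness can be decided without the oracle. At most $(n+1)M(n)+M(n)+1$ calls are made.
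\end{proof}

We now turn to detecting a fixed minor, where the exponent can be determined. Querying every set takes $2^n$ calls, and this turns out to be essentially optimal. The clutters in the proof are built from many overlapping copies of the \emph{tribes} function of Ben-Or and Linial~\cite{BL85}. To arrange the copies, we use the fact that for all integers $a,b,g\geq2$, there is a finite bipartite graph of girth $2g$ with all degrees equal to $a$ on one side and to $b$ on the other~\cite{FLSUW95}.

\begin{theorem}\label{minor}
Fix a non-ideal clutter $\cH$, for instance $\Delta_3$. Every algorithm that tests clutters over $n$ elements for a minor isomorphic to $\cH$ makes, on some input, at least $2^{n-o(n)}$ calls to the filter oracle in expectation.
\end{theorem}
\begin{proof}
Let $\cH$ have $k$ elements, so $k\geq3$. Call a clutter \emph{locally ideal} if all its minors over at most $k$ elements are ideal. This property rules out an $\cH$ minor, and it is preserved by products and padding.

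Fix an integer $r\geq2$, and let $h:=r^2$ and $t:=2^h$. Take a bipartite graph $G$ of girth greater than $2k$, with degrees $rt$ on one side $U$ and degrees $ht$ on the other. Identify each vertex of the second side with its neighbourhood in $U$, and call it a \emph{block}. With $m:=|U|$, there are $m/r$ blocks, and any two share at most one element. Independently for each block, declare it \emph{idle} with probability $1/2$, and otherwise split it uniformly at random into $t$ \emph{parts} of size $h$. A set $X\subseteq U$ \emph{satisfies} a block if the block is idle or one of its parts is contained in $X$. Let $\cK$ be the clutter over $U$ of minimal sets satisfying all blocks.

\medskip\noindent\textbf{Claim 1.} \emph{For every outcome, $\cK$ is locally ideal.}

\smallskip
Let $\cK\setminus I/J$ have ground set $W$ with $|W|\leq k$, and let $x\in[0,1]^W$ be as in $(\star)$ for this minor. Extend $x$ by $0$ on $I$ and by $1$ on $J$. If $B$ is a cover of $\cK$, then either $B$ meets $J$ or $B\cap W$ is a cover of the minor, so $x(B)\geq1$.

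Consider a non-idle block $K$. Choosing one element from each of its parts gives a cover of $\cK$, and so $\sum_T\min_{v\in T}x_v\geq1$, where $T$ runs over the parts of $K$. We can thus pick a random part, taking each $T$ with probability at most $\min_{v\in T}x_v$. After adding elements at random, we get a random set $X_K\subseteq K$ that satisfies $K$ and has $\Pr[v\in X_K]=x_v$ for all $v\in K$. Such a set trivially exists for an idle block too. With probability one, $X_K$ contains $K\cap J$ and avoids $I$.

The subgraph of $G$ induced on $W$ and the blocks is a forest, since a cycle in it would have length at most $2k$. By traversing each tree from a root, we can order the blocks so that each shares at most one element of $W$ with the union of its predecessors. Sample the sets $X_K$ in this order, conditioning each on the decision already made for the shared element, if there is one. That element has the same marginal in all of its blocks, so every $X_K$ keeps its distribution. The sampled sets agree on all overlaps. Their union $X$ therefore satisfies every block, contains $J$, avoids $I$, and has marginals $x$. So $X\cap W$ verifies $(\star)$ for the minor. \hfill$\diamondsuit$

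\medskip\noindent\textbf{Claim 2.} \emph{For some outcome, $|\cK|\geq\gamma_r^m$, where $\gamma_r:=2^{1-1/r}\,r^{-\exp(-r/3)}/(1+1/r)$.}

\smallskip
For $X\subseteq U$, let $E_X$ be the event that $X$ satisfies all blocks. It occurs when all blocks are idle, so $\Pr[E_X]\geq2^{-m/r}$. Say that a block $K$ \emph{pins} $v\in X\cap K$ if $K$ is not idle and the part containing $v$ is the one and only part of $K$ inside $X$. Let $u(X)$ be the number of elements of $X$ pinned by no block. When $E_X$ occurs, $X$ contains a member $C$ of $\cK$. This member includes every pinned element, so $|X-C|\leq u(X)$. Hence
\begin{equation}\label{sum}
\sum_{X\subseteq U}\mathbf{1}[E_X]\,r^{-u(X)}\ \leq\ \sum_{C\in\cK}\ \sum_{C\subseteq X\subseteq U}r^{-|X-C|}\ \leq\ |\cK|\,(1+1/r)^m.
\end{equation}

Let $p_K(X,v)$ be the probability that $K$ pins $v$; it depends on $X$ only through $X\cap K$. Conditioned on $E_X$, the blocks remain independent. Since a block that pins $v$ is satisfied, the conditional probability that $K$ pins $v$ is at least $p_K(X,v)$. Thus
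\[
\bar u(X):=\E[u(X)\mid E_X]\ \leq\ \sum_{v\in X}\ \prod_{K\ni v}\bigl(1-p_K(X,v)\bigr).
\]
Fix $v$, and let $X$ be uniformly random among the sets containing $v$. The $rt$ blocks through $v$ are disjoint apart from $v$, so the factors of the product are independent. The mean of $p_K(X,v)$ is
\[
\tfrac12\cdot2^{-(h-1)}\bigl(1-2^{-h}\bigr)^{t-1}=\tfrac1t\bigl(1-\tfrac1t\bigr)^{t-1}\geq\tfrac1{3t}.
\]
Consequently, the average of $\bar u(X)$ over all $X\subseteq U$ is at most $m(1-\frac1{3t})^{rt}\leq m\exp(-r/3)$. By two applications of Jensen's inequality, the left-hand side of~\eqref{sum} has expectation at least
\[
2^{-m/r}\sum_{X\subseteq U}r^{-\bar u(X)}\ \geq\ 2^{m-m/r}\,r^{-m\exp(-r/3)}.
\]
Comparing with the right-hand side of~\eqref{sum} gives $\E|\cK|\geq\gamma_r^m$. \hfill$\diamondsuit$

\medskip
Take the product of $\lfloor(n-k)/m\rfloor$ copies of a clutter $\cK$ as in Claim~2, and pad it to $n-k$ elements. By Claim~1, the result is locally ideal, and it stays so when padded further. Lemma~\ref{hide} therefore gives a lower bound of $\frac13\gamma_r^{m\lfloor(n-k)/m\rfloor}$ calls. This holds for every fixed $r$, with $m$ independent of $n$. Since $\gamma_r\to2$ as $r\to\infty$, the theorem follows.
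\end{proof}

Taking products shows that $M(n+n')\geq M(n)M(n')$, so $\mu:=\lim_{n}M(n)^{1/n}$ exists by Fekete's lemma. By Theorem~\ref{tight}, the optimal number of calls for testing idealness is $\mu^{n+o(n)}$, with or without randomization, and Lemma~\ref{plane} gives $1.49<\mu\leq2$. We have not determined $\mu$, and do not know whether $\mu<2$. The proof of Theorem~\ref{minor} shows that excluding finitely many non-ideal minors cannot suffice to prove $\mu<2$.

\end{document}
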